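# Regularity Theorem for Domains of the Monotone Hybrid Algorithm: Convex Duality Images, Shifts of the Origin, and Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotone hybrid algorithm of Cheng and Tian evaluates a self-mapping of a closed convex set $C$ at a point obtained by averaging in the dual space. This is possible for all of their mappings exactly when the image of $C$ under the duality mapping $J$ is convex. We ask when that property survives small shifts of the origin. We prove that a uniformly convex and uniformly smooth real Banach space contains a bounded closed convex set with nonempty interior, all of whose small translates have convex images, if and only if $J$ and $J^{-1}$ have Lipschitz derivatives near some pair of points $x$, $Jx$. Such a space is isomorphic to a Hilbert space. We also obtain a global version for balls, and we show that all translates of one such set have convex images only when the norm is a Hilbert norm.

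## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space, let $J:E\to E^*$ be its normalized duality mapping, and let $C$ be a closed convex subset of $E$. We call $C$ *admissible* if $JC$ is convex. Our problem is to understand the set

$$\mathcal A(C)=\{a\in E: C+a\text{ is admissible}\}. \tag{1.1}$$

It arises from the following statement, in which Cheng and Tian [1] added an Ishikawa step and an equilibrium problem to the monotone hybrid method of Su et al. [2]. Here $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$, and $\Pi_Dx$ is the minimizer of $\phi(\cdot,x)$ over $D$.

**Theorem 1.1** (see Cheng and Tian [1]). *Suppose that $T:C\to C$ is closed and hemirelatively nonexpansive, that $G$ is a monotone equilibrium bifunction as in [1], with resolvents $T_r$ and solution set $\mathrm{EP}(G)$, and that $S=F(T)\cap \mathrm{EP}(G)\ne\emptyset$. Starting from $x_0\in C$ and $C_{-1}=Q_{-1}=C$, put*

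$$\begin{aligned}
z_n&=J^{-1}(\beta_nJx_n+(1-\beta_n)JTx_n),\\
u_n&=T_{r_n}J^{-1}(\alpha_nJx_n+(1-\alpha_n)JTz_n),\\
C_n&=\{z\in C_{n-1}\cap Q_{n-1}:\phi(z,u_n)\le\phi(z,x_n)\},\\
Q_n&=\{z\in C_{n-1}\cap Q_{n-1}:\langle x_n-z,Jx_0-Jx_n\rangle\ge0\},\\
x_{n+1}&=\Pi_{C_n\cap Q_n}x_0 .
\end{aligned}\tag{1.2}$$

*If $\alpha_n,\beta_n\in[0,1]$, $\liminf(1-\alpha_n)\beta_n(1-\beta_n)>0$, and $\inf r_n>0$, then $x_n\to\Pi_Sx_0$.*

The expression $Tz_n$ presupposes that $z_n\in C$. Lemma 2.5 below shows that this holds for all data exactly when $C$ is admissible. Admissibility also occurs as an explicit hypothesis, for example in the recent work of Uba [4]. Balls centered at $0$ are always admissible. But $J$ depends on the choice of origin, while a fixed point problem does not. It is therefore natural to ask whether a bounded domain can remain admissible when the origin is moved a little.

Khan et al. [5] gave examples in $\ell_3^3$ where $J^{-1}$ destroys convexity. Talponen [6] related a near-convexity condition on $J$ to Hilbertian structure, and Németh [7] characterized the spaces in which every convex cone has a convex polar. The conditions in [6, 7] concern $J$ as a whole, rather than the translates of one set. In the positive direction, Polyak [8] proved that a mapping between Hilbert spaces with a surjective, Lipschitz derivative sends small balls to convex sets, and Uderzo [9] extended this principle to suitable uniformly convex sets. In those results smoothness is a hypothesis.

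In this paper we prove a converse of Polyak's principle for duality mappings. By a *convex body* we mean a bounded closed convex set with nonempty interior. If $\mathcal A(C)$ has an interior point for a single convex body $C$, then the norm and its dual have Lipschitz second derivatives on some open sets, and $E$ is isomorphic to a Hilbert space. Nothing is assumed about the boundary of $C$. Consequently, in $\ell_p$ and $L_p[0,1]$, where $1<p<\infty$ and $p\ne2$, every convex body fails to be admissible for a dense open set of positions. We then treat balls, and the case $\mathcal A(C)=E$.

## 2. Preliminaries

Throughout, $E$ is a uniformly convex and uniformly smooth real Banach space with $\dim E\ge2$, and $B(x,r)$ is a closed ball. We write $J_*=J^{-1}$; this is the duality mapping of $E^*$. The mappings $J$ and $J_*$ are the derivatives of $\frac12\|\cdot\|^2$ on $E$ and $E^*$. They preserve norms, commute with real scalars, and are uniformly continuous on bounded sets. Hence intersections and nonzero multiples of admissible sets are admissible.

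From $\langle y-x,Jy\rangle=\|y\|^2-\|x\|^2+\langle x,Jx-Jy\rangle$ and the dual identity, we get

$$|\langle y-x,Jy\rangle|\le6\|Jx-Jy\|,\qquad |\langle y,Jy-Jx\rangle|\le6\|x-y\|\qquad\forall x,y\in B(0,2). \tag{2.1}$$

Let $L\ge1$. We say that $J$ is *$L$-regular at $x$* if $J$ and $J_*$ are Fréchet differentiable on $B(x,1/L)$ and $B(Jx,1/L)$, respectively, and they and their derivatives are $L$-Lipschitz there. We say that $J$ is *regular at $x$* if this holds for some $L$.

A mapping $T:C\to C$ with fixed point set $F(T)$ is hemirelatively nonexpansive when $\phi(p,Tx)\le\phi(p,x)$ for $p\in F(T)$ and $x\in C$. It is closed when its graph is closed.

We shall use four known results.

**Lemma 2.1** (see Kamimura and Takahashi [10]). *For $R,t>0$ there is $m>0$ such that $\phi(x,y)\ge m$ whenever $x,y\in B(0,R)$ and $\|x-y\|\ge t$.*

**Lemma 2.2** (see Edelstein [11]). *If $C\subset E$ is nonempty, closed, and bounded, then the points that have a farthest point in $C$ are dense in $E$.*

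**Lemma 2.3** (see Stegall [12] and Phelps [13]). *Let $X$ be a reflexive Banach space and let $F:X\to\mathbb R$ be continuous.*

1. *If $F$ is bounded below and $F(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, then $F+\ell$ attains its minimum for some $\ell\in X^*$ of arbitrarily small norm.*
2. *If $F$ is convex, then it is Fréchet differentiable on a dense set.*

**Lemma 2.4** (see Kwapień [14]). *A Banach space of type 2 and cotype 2 is isomorphic to a Hilbert space. In particular, this holds if the space and its dual both have type 2.*

The next lemma connects (1.1) with (1.2).

**Lemma 2.5.** *Let $C$ be nonempty, closed, and convex. If $C$ is admissible, then $z_n\in C$ in (1.2) whenever $x_n\in C$. If it is not, then for each $\beta_0\in(0,1)$ there are $x_0\in C$ and a constant mapping $T:C\to C$ such that $z_0\notin C$. Moreover, $\mathcal A(C)$ is closed.*

*Proof.* The first assertion is immediate. If the closed set $JC$ is not convex, there are distinct $x,y\in C$ such that the open segment between $Jx$ and $Jy$ misses $JC$. Take $x_0=x$ and $T\equiv y$. Finally, $a\in\mathcal A(C)$ if and only if $J_*\big(\frac12J(x+a)+\frac12J(y+a)\big)-a\in C$ for all $x,y\in C$, and this is a closed condition on $a$. □

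Note that a constant mapping, together with $G=0$, satisfies the hypotheses of Theorem 1.1.

The following lemma is a local form of the known principle that second-order smoothness of both $E$ and $E^*$ forces a Hilbertian structure; see Meshkov [15] and Fabian et al. [16].

**Lemma 2.6.** *If $J$ is Lipschitz near $x$ and $J_*$ is Lipschitz near $Jx$, then $E$ is isomorphic to a Hilbert space.*

*Proof.* Let $J$ be $L$-Lipschitz on $B(x,2r)$, and put $\psi(v)=\phi(x+v,x)\ge0$. Then

$$\tfrac12\psi(s+v)+\tfrac12\psi(s-v)\le\psi(s)+L\|v\|^2\qquad\forall s,v\in B(0,r).$$

By Lemma 2.1, $\psi(v)\ge m>0$ for $r\le\|v\|\le2r$.

Let $\sum_{i=1}^n\|v_i\|^2=1$, let $t\ge1$, and let $\epsilon_i$ be independent random signs. Stop the walk $(r/t)\sum_{i\le k}\epsilon_iv_i$ when its norm first becomes at least $r$, or else at $k=n$. The expectation of $\psi$ at the stopping point is at most $Lr^2/t^2$. Hence

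$$\mathbb P\Big(\Big\|\sum\epsilon_iv_i\Big\|\ge t\Big)\le \frac{Lr^2}{mt^2}.$$

Integration gives $\mathbb E\|\sum\epsilon_iv_i\|\le1+Lr^2/m$, so $E$ has type 2. The same argument applies to $E^*$, and Lemma 2.4 finishes the proof. □

We also include a proof of the following standard fact.

**Lemma 2.7.** *Let $F$ be a Lipschitz mapping from an open ball $U$ of radius $R$ in a Banach space into a Banach space. Suppose that*

$$\|F(f+g)+F(f-g)-2F(f)\|\le M\|g\|^2\quad\text{whenever } f\pm g\in U.$$

*Then $F$ is Fréchet differentiable, and $F'$ is $3M$-Lipschitz on the concentric open ball of radius $R/3$.*

*Proof.* Consecutive terms of the sequence $2^n(F(f+2^{-n}g)-F(f))$ differ by at most $2^{-n-2}M\|g\|^2$. So the sequence has a limit $A_fg$, and

$$\|F(f+g)-F(f)-A_fg\|\le\tfrac M2\|g\|^2\qquad\text{if } f,f+g\in U. \tag{2.2}$$

The hypothesis, applied to the endpoints $f+2^{-n}g$ and $f+2^{-n}g'$, shows that $A_f$ is additive. Since $F$ is Lipschitz, $A_f$ is a bounded linear operator, and $A_f=F'(f)$.

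Let $f,f'$ lie in the smaller ball, and let $\|g\|=\|f-f'\|=d$. Expanding $F(f'+g)-F(f')$ by (2.2), once at $f'$ and once at $f$, gives $\|A_fg-A_{f'}g\|\le\frac M2(1+4+1)d^2$. □

**Lemma 2.8** (compare Polyak [8] and Uderzo [9]). *Let $J$ be $L$-regular at $x$. Let $|\cdot|$ be a norm such that $\|\cdot\|\le|\cdot|\le D\|\cdot\|$ and, for some $\mu>0$,*

$$|p+v|^2+|p-v|^2\ge2|p|^2+2\mu|v|^2\qquad\forall p,v\in E. \tag{2.3}$$

*Then every closed $|\cdot|$-ball of radius $r\le\mu/(DL^3)$ contained in $B(x,L^{-2})$ is admissible.*

*Proof.* Let $p\pm v$ lie in such a ball, with center $a$, and write $J(p\pm v)=f\pm g$. Then $\|g\|\le L\|v\|$, and Taylor's formula gives

$$|J_*f-p|\le\tfrac12DL\|g\|^2\le\tfrac12DL^3|v|^2.$$

By (2.3), $|p-a|\le r-\mu|v|^2/(2r)$. Hence $|J_*f-a|\le r$. The image of the ball is thus closed and midpoint convex, so it is convex. □

## 3. Regularity theorem

**Theorem 3.1.** *Let $E$ be a uniformly convex and uniformly smooth real Banach space. The following are equivalent:*

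(a) *$\mathcal A(C)$ has an interior point for some convex body $C\subset E$;*

(b) *$J$ is regular at some point.*

*If they hold, then $E$ is isomorphic to a Hilbert space.*

*Proof.* Assume (b). By Lemma 2.6, $E$ has an equivalent Hilbert norm. Lemma 2.8, applied to this norm, gives a ball all of whose small translates are admissible. This proves (a) and the last assertion.

Now assume (a). By Lemma 2.2, there is an interior point $a$ of $\mathcal A(C)$ such that $C+a$ has a point of largest norm. After translating and rescaling $C$, we may therefore suppose that

$$\begin{gathered}
B(c,\rho)\subset C\subset B(0,1),\qquad x_0\in C,\qquad\|x_0\|=1,\\
B(0,3\varepsilon)\subset\mathcal A(C),\qquad 0<4\varepsilon\le\rho\le1 .
\end{gathered}\tag{3.1}$$

Put $f_0=Jx_0$ and $e=x_0-c$. Below, a *constant* is a positive number depending only on $E$, $\varepsilon$, and $\rho$.

**Step 1.** *There is a constant $L\ge1$ such that $J$ is $L$-Lipschitz on $B(x_0,1/L)$ and $J_*$ is $L$-Lipschitz on $B(f_0,1/L)$.*

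By Lemma 2.1, there is a constant $\kappa<1$ such that $\|x\|\le1$ and $\langle x,f_0\rangle\ge1-2\kappa$ imply $\|x-x_0\|<\varepsilon$. Each $\eta\in B(f_0,\kappa)$ attains its maximum over $C$ at some point $z_\eta$. Since $\langle z_\eta,f_0\rangle\ge\langle x_0,\eta\rangle-\kappa\ge1-2\kappa$, we have $\|z_\eta-x_0\|<\varepsilon$. Define

$$K=\bigcap\{C-z: z\in C,\ \|z-x_0\|\le2\varepsilon\}.$$

This closed convex set contains $0$ and $B(-e,2\varepsilon)$. For $y\in B(x_0,\varepsilon)$, the set $y+K$ lies in $B(0,2)$, contains $B(c,\varepsilon)$, and is admissible by (3.1). Since $z_\eta+K\subset C$,

$$\langle\gamma,\eta\rangle\le0\qquad\forall\gamma\in K,\ \eta\in B(f_0,\kappa). \tag{3.2}$$

It suffices to estimate increments along a cone. Indeed, suppose that $\|d\|\le2$, $r\le1$, and a mapping $F$ satisfies

$$\|F(y+\gamma)-F(y)\|\le\Lambda\|\gamma\|\qquad\forall y\in B(y_0,r),\ \gamma\in tB(d,r),\ t\in[0,1]. \tag{3.3}$$

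For distinct $y,y'\in B(y_0,r/2)$ and $t=\|y-y'\|/r$, we have $y+td=y'+t(d+(y-y')/t)$. Hence $F$ is $(5\Lambda/r)$-Lipschitz on $B(y_0,r/2)$.

We first treat $J_*$. Choose a constant $r\le\kappa/2$ with $J_*B(f_0,r)\subset B(x_0,\varepsilon)$ and $J_*B(Jc,2r)\subset B(c,\varepsilon)$. Let $f\in B(f_0,r)$ and $y=J_*f$. The convex set $J(y+K)$ contains $f$ and $B(Jc,2r)$. So it contains $f+g$ whenever $g\in tB(Jc-f_0,r)$ and $t\in[0,1]$. For such $g$, the vector $\gamma=J_*(f+g)-y$ belongs to $K$. By (3.2) and (2.1),

$$\tfrac\kappa2\|\gamma\|\le-\langle\gamma,f\rangle\le6\|g\|.$$

This is (3.3) for $J_*$.

To treat $J$, put $\rho_1=\varepsilon\rho/8$. We claim that

$$\begin{gathered}
\text{if }\|v\|\le\rho_1\text{ and }\langle v,f_0\rangle<\kappa\|v\|,\text{ then there is}\\
z\in\partial C\cap B(x_0,2\varepsilon)\text{ with } z+v\in\operatorname{int}C .
\end{gathered}\tag{3.4}$$

The convex set $W=\{x\in\operatorname{int}C:\|x-x_0\|<\varepsilon\}$ contains $B(x_0-\varepsilon e/4,\rho_1)$, so $W-v$ meets $C$. Choose $\eta\in B(f_0,\kappa)$ with $\langle v,\eta\rangle<0$. Then $z_\eta\in\overline W$ and $z_\eta-v\notin C$, so $W-v$ also meets $E\setminus C$. Being connected, $W-v$ meets $\partial C$. This proves (3.4).

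By uniform continuity, there are constants $\tau\le\kappa/4$ and $\delta\le\varepsilon$ such that, for $x,x'\in B(0,2)$,

$$\|Jx-Jx'\|\le\tau\Rightarrow\|x-x'\|\le\rho_1,\qquad \|x-x'\|\le\delta\Rightarrow\|Jx-Jx'\|<\tau .$$

Let $y\in B(x_0,\delta)$, $\gamma\in K\setminus\{0\}$, and $g=J(y+\gamma)-Jy$. We show that

$$\delta\|g\|\le-\langle y,g\rangle. \tag{3.5}$$

Suppose not. Put $w=J_*(Jy-\tau g/\|g\|)$ and $v=w-y$. Then $\delta<\|v\|\le\rho_1$. Convexity of the squared norms of $E$ and $E^*$ gives

$$\langle v,Jy\rangle\le\tfrac12(\|w\|^2-\|y\|^2)\le\langle w,Jw-Jy\rangle\le\tau(\delta+\|v\|).$$

Since $\|Jy-f_0\|<\tau$, it follows that $\langle v,f_0\rangle\le3\tau\|v\|<\kappa\|v\|$.

Take $z$ from (3.4), and consider the admissible set $C'=C+y-z$. We have

$$y\in\partial C',\qquad w\in\operatorname{int}C',\qquad y+\gamma\in C'.$$

But $Jy$ lies strictly between the interior point $Jw$ and the point $J(y+\gamma)$ of the convex set $JC'$. Thus $Jy\in\operatorname{int}JC'$, which is impossible because $J$ is a homeomorphism. This proves (3.5).

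By (3.5) and (2.1), $\|g\|\le6\|\gamma\|/\delta$. So (3.3) holds for $J$, with $d=-e$ and $r=\delta$, and Step 1 is complete.

By Lemma 2.6, we can now fix a Hilbert norm $|\cdot|$ with $\|\cdot\|\le|\cdot|\le D\|\cdot\|$. We regard it as chosen once for the space $E$.

**Step 2.** Let $\theta(x)=\inf\{t>0:x-c\in t(C-c)\}$. This function is convex and $(1/\rho)$-Lipschitz, and $C=\{\theta\le1\}$. Given $M>0$, call $(z,\eta)\in E\times E^*$ a *contact pair* if $\|z-x_0\|\le\varepsilon$ and

$$1+\langle w,\eta\rangle\le\theta(z+w)\le1+\langle w,\eta\rangle+M\|w\|^2\qquad\forall w\in E. \tag{3.6}$$

The left inequality gives $\|\eta\|\le1/\rho$ and, with $w=c-z$, also $\langle z-c,\eta\rangle\ge1$. Hence every contact pair satisfies

$$\langle e,\eta\rangle\ge1-\varepsilon/\rho\ge\tfrac12. \tag{3.7}$$

*We show that there are constants $M$ and $\sigma_0$ such that every unit vector $u\in\ker f_0$ admits a contact pair with $\langle u,\eta\rangle\ge\sigma_0$.*

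Put $t=\varepsilon\rho/6$ and $x'=x_0+tu$. Since $\phi(x',x_0)=\|x'\|^2-1$, Lemma 2.1 gives $\|x'\|\ge1+d$ for a constant $d\le t$. The point $c+(x'-c)/\theta(x')$ lies in $C$, and its distance from $x'$ is at most $2(\theta(x')-1)$. Thus $\theta(x')\ge1+d/2$.

Let $N=16/(\rho^2d)$. By Lemma 2.3(1), there is $\ell\in E^*$ with $\|\ell\|\le1$ such that $N|\cdot-x'|^2-\theta+\ell$ attains its minimum at a point $z'$. Comparison with the value at $x'$ gives $\|z'-x'\|\le2/(\rho N)=\rho d/8$. Expanding the square, we obtain $\eta\in E^*$ such that

$$\theta(z'+w)\le\theta(z')+\langle w,\eta\rangle+N|w|^2\qquad\forall w\in E.$$

As $\theta$ is convex, $\eta$ is its derivative at $z'$, and so is a subgradient there.

Put $\lambda=\theta(z')$. Then $1+3d/8\le\lambda\le1+2t/\rho\le2$. Since $\theta(x_0)=1$,

$$t\langle u,\eta\rangle\ge\langle z'-x_0,\eta\rangle-d/8\ge\lambda-1-d/8\ge d/4.$$

Let $z=c+(z'-c)/\lambda$. Then $\|z-x_0\|\le2(\lambda-1)+2t\le\varepsilon$ and $\theta(z+w)=\theta(z'+\lambda w)/\lambda$. So $(z,\eta)$ is as required, with $M=2ND^2$ and $\sigma_0=d/(4t)$. We keep this $M$ from now on.

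**Step 3.** *Let $\|\bar x-x_0\|\le\min\{\varepsilon,1/(2L^2)\}$ and $\sigma>0$. Suppose that every unit vector $u\in\ker J\bar x$ admits a contact pair with*

$$\langle u,\eta\rangle\ge\sigma,\qquad|\langle \bar x,\eta\rangle|\ge\sigma. \tag{3.8}$$

*Then $J$ is $L'$-regular at $\bar x$, where $L'$ depends only on $E,\varepsilon,\rho,\sigma$.*

Put $\bar f=J\bar x$. By Step 1, $J$ and $J_*$ are $L$-Lipschitz on the balls of radius $1/(2L)$ about $\bar x$ and $\bar f$. Set

$$M_1=L+\frac4\sigma\Big(1+\frac L\rho\Big),\qquad A=MM_1^2,$$

and take

$$0<R\le\min\Big\{\frac\varepsilon L,\frac{\sigma\rho}{2L},\frac1A,\frac1{M_1}\Big\}.$$

For $f\pm g\in B(\bar f,R)$, write

$$y_\pm=J_*(f\pm g)=p\pm v,\qquad J_*f=p+q.$$

The points $y_\pm$, $p$, and $J_*f$ lie in $B(\bar x,LR)$, and $\|v\|\le L\|g\|$. Our aim is to bound $\|q\|$ by a multiple of $\|g\|^2$.

Let $(z,\eta)$ be a contact pair with $|\langle\bar x,\eta\rangle|\ge\sigma$. The numbers $b=\langle p,\eta\rangle$ and $b_\pm=\langle y_\pm,\eta\rangle$ have the same sign and have modulus at least $\sigma/2$. Define

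$$\lambda_\pm=\frac{b-A\|g\|^2}{b_\pm},\qquad\lambda=\frac{b-A\|g\|^2}{b}.$$

Since $A\|g\|\le1$, we have $|\lambda_\pm-1|\le(2/\sigma)(1+L/\rho)\|g\|\le1/2$. Therefore

$$\|\lambda_\pm y_\pm-p\|\le M_1\|g\|,\qquad\langle\lambda_\pm y_\pm-p,\eta\rangle=-A\|g\|^2.$$

By the right inequality in (3.6), both points $\lambda_\pm y_\pm$ belong to $C'=C+p-z$. This set is admissible, because $\|p-z\|\le3\varepsilon$. Now

$$\lambda f=\frac{b_+}{2b}\,\lambda_+(f+g)+\frac{b_-}{2b}\,\lambda_-(f-g)$$

is a convex combination of two points of $JC'$. Hence $\lambda J_*f\in C'$. The left inequality in (3.6) yields $\langle\lambda J_*f-p,\eta\rangle\le0$, and so

$$\langle q,\eta\rangle\le(1-\lambda)\langle J_*f,\eta\rangle\le\frac{4A}{\sigma\rho}\|g\|^2. \tag{3.9}$$

Next we estimate $q$ in the radial direction. From $\langle y_\pm,f\rangle=\|f\pm g\|^2\mp\langle y_\pm,g\rangle$, we get

$$\langle q,f\rangle=\langle v,g\rangle-\Big(\tfrac12\|f+g\|^2+\tfrac12\|f-g\|^2-\|f\|^2\Big).$$

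By convexity, the expression in parentheses lies between $0$ and $2\langle v,g\rangle$. Thus

$$|\langle q,f\rangle|\le\langle v,g\rangle\le L\|g\|^2. \tag{3.10}$$

Write $q=q'+s\bar x$ with $q'\in\ker\bar f$. Since $3/4\le\|\bar x\|\le5/4$, (3.10) gives $|s|\le2(L\|g\|^2+R\|q\|)$. If $q'\neq0$, apply (3.8) to $q'/\|q'\|$ and use (3.9). In either case,

$$\sigma\|q'\|\le\frac{4A}{\sigma\rho}\|g\|^2+\frac{2|s|}\rho .$$

Consequently $\|q\|\le M_2(\|g\|^2+R\|q\|)$, where $M_2$ depends only on $E,\varepsilon,\rho,\sigma$, and not on $R$. Requiring also $R\le1/(2M_2)$, we obtain

$$\|J_*(f+g)+J_*(f-g)-2J_*f\|=2\|q\|\le4M_2\|g\|^2 .$$

By Lemma 2.7, $J_*$ has a $12M_2$-Lipschitz derivative on $B(\bar f,R/4)$. On this ball, $\|J_*'(f)g\|\ge\|g\|/L$ for every $g\in E^*$, because $J$ is $L$-Lipschitz near $J_*f$. The operator $J_*'(f)$ is symmetric, being a second derivative. So its range is dense as well as closed, and it has an inverse of norm at most $L$.

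The inverse function theorem gives $J'(y)=J_*'(Jy)^{-1}$ for $y\in B(\bar x,R/(4L))$, and this derivative is $12M_2L^3$-Lipschitz there. This proves Step 3.

**Step 4.** *The hypothesis of Step 3 holds for some $\bar x$ and $\sigma$.*

Step 2 alone does not give (3.8), since the supporting hyperplanes that it provides may pass close to the origin. Put $s_j=2^{-j}$, $\sigma_j=s_j/8$, and $\bar x_j=x_0+s_je$. We consider only $j\ge1$ so large that $\|\bar x_j-x_0\|\le\min\{\varepsilon,1/(2L^2)\}$.

Suppose that the hypothesis fails for every $(\bar x_j,\sigma_j)$. Then there are unit vectors $u_j\in\ker J\bar x_j$ such that every contact pair satisfies

$$\langle u_j,\eta\rangle<\sigma_j\qquad\text{or}\qquad|\langle\bar x_j,\eta\rangle|<\sigma_j .$$

By (3.7), the second alternative places the number $-\langle x_0,\eta\rangle/\langle e,\eta\rangle$ in the interval $(3s_j/4,5s_j/4)$. These intervals are disjoint. So, for a given $\eta$, the second alternative occurs for at most one $j$.

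For a finite set $I$ of indices, put $u_I=\sum_{j\in I}u_j$. For every contact pair we then have

$$\langle u_I,\eta\rangle\le1+\frac1\rho,\qquad|\langle u_I,f_0\rangle|\le\sum_{j\in I}\|J\bar x_j-f_0\|\le2L .$$

The vector $u_I-\langle u_I,f_0\rangle x_0$ belongs to $\ker f_0$, so Step 2 gives

$$\|u_I\|\le2L+\frac1{\sigma_0}\Big(1+\frac{1+2L}\rho\Big).$$

Thus all finite sums $\sum_{j\in I}\pm u_j$ are bounded by one number. On the other hand, the average of $|\sum_{j\in I}\pm u_j|^2$ over all choices of signs equals $\sum_{j\in I}|u_j|^2\ge\operatorname{card}I$. This contradiction proves Step 4, and (b) follows from Step 3. □

**Corollary 3.2.** *Let $E$ be uniformly convex, uniformly smooth, and not isomorphic to a Hilbert space; for example, let $E=\ell_p$ or $L_p[0,1]$ with $1<p<\infty$, $p\ne2$. Then, for every convex body $C$, there is a dense open set of vectors $a$ with the following property. For each $\beta_0\in(0,1)$, there are a constant self-mapping $T$ of $C+a$ and a point $x_0\in C+a$ for which $Tz_0$ in (1.2) is undefined.*

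*Proof.* By Lemma 2.5 and Theorem 3.1, $\mathcal A(C)$ is closed and has empty interior. Apply Lemma 2.5 to $C+a$ for $a\notin\mathcal A(C)$. □

For balls, the proof gives regularity on the whole sphere.

**Corollary 3.3.** *Let $E$ be uniformly convex and uniformly smooth. The following are equivalent:*

(i) *there is a nonempty open interval $I\subset(0,\infty)$ such that $B(a,1)$ is admissible whenever $\|a\|\in I$;*

(ii) *there is $\delta>0$ such that $B(a,1)$ is admissible whenever $\|a\|\le\delta$ or $\|a\|\ge1/\delta$;*

(iii) *$J$ and $J_*$ are Fréchet differentiable away from $0$, and their derivatives are Lipschitz on the unit spheres.*

*Proof.* Clearly (ii) implies (i).

Assume (i). Fix $t\in I$ and put $\rho=1/(1+t)$. For every unit vector $x_0$, the ball $C=\rho B(tx_0,1)$ satisfies (3.1) with $c=(1-\rho)x_0$ and with $\varepsilon$ independent of $x_0$. Here $e=\rho x_0$, so (3.7) gives $\langle x_0,\eta\rangle\ge1/2$ for all contact pairs. By Step 2, Step 3 applies with $\bar x=x_0$ and $\sigma=\min\{\sigma_0,1/2\}$.

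Hence $J$ is $L'$-regular at all unit vectors, with one $L'$. On the unit spheres, $J'$ and $J_*'$ are then bounded by $L'$ and are $L'$-Lipschitz on pairs at distance at most $1/L'$. This gives (iii).

Assume (iii). The derivatives $J'$ and $J_*'$ are homogeneous of degree zero. So, for some $L\ge2$, they are bounded by $L$ and are $L$-Lipschitz on $\{\|\cdot\|\ge1/4\}$. In particular, $J$ is $L$-regular at every unit vector. For $x\neq0$, the operators $J'(x)$ and $J_*'(Jx)$ are symmetric, nonnegative, and inverse to each other. The Cauchy–Schwarz inequality for their quadratic forms gives

$$\langle v,J'(x)v\rangle\ge\|v\|^2/L,\qquad\langle J_*'(Jx)g,g\rangle\ge\|g\|^2/L. \tag{3.11}$$

Thus the norms of $E$ and $E^*$ satisfy (2.3) with $\mu=1/L$. Put $\delta=1/(4L^4)$. By Lemma 2.8 and rescaling, $B(a,1)$ is admissible when $\|a\|\ge1/\delta$.

Now let $\|a\|\le\delta$ and $f\pm g\in JB(a,1)$. We must show that $J_*f\in B(a,1)$. This is clear if $\|f\|\le1-\delta$. Otherwise (2.3) gives $\|g\|^2\le4L\delta\le1/8$, so $y(s)=J_*(f+sg)$ has norm at least $1/2$ for $|s|\le1$. Write

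$$\tfrac12\|y(s)-a\|^2=\tfrac12\|f+sg\|^2+k(y(s)),\qquad k(x)=\tfrac12\|x-a\|^2-\tfrac12\|x\|^2 .$$

For $\|x\|\ge1/2$, both $\|k'(x)\|$ and $\|k''(x)\|$ are at most $L\delta$. Also $\|y'\|\le L\|g\|$, and $y'$ is $L\|g\|^2$-Lipschitz. Hence $(k\circ y)'$ has Lipschitz constant at most $(L^3+L^2)\delta\|g\|^2\le\|g\|^2/L$.

By (3.11), the function $s\mapsto\|y(s)-a\|^2$ is therefore convex on $[-1,1]$. It is at most $1$ at the endpoints, and so also at $s=0$. This proves (ii). □

**Remark 3.4.** Three examples mark the limits of Theorem 3.1.

1. Neither boundedness nor the existence of interior points can be dropped. In $\mathbb R\oplus_2\ell_p$ we have $J(t,x)=(t,Jx)$. So all translates of $[0,1]\times\ell_p$ and of $[0,1]\times\{0\}$ are admissible.

2. "Isomorphic" cannot be replaced by "isometric". On a Hilbert space of dimension at least two, take a unit vector $e$ and put $\|x\|^2=|x|^2+\alpha(x|e)^4/|x|^2$ for $x\neq0$. For small $\alpha>0$, the second derivative of $\frac12\|\cdot\|^2$ is uniformly close to the identity and is Lipschitz on the sphere. So this is a uniformly convex and uniformly smooth norm satisfying Corollary 3.3(iii). The parallelogram law fails for $e$ and a unit vector orthogonal to it.

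3. Isomorphism with a Hilbert space does not imply (a), even for a $C^2$ norm. On $\mathbb R^2$, let $\|(r\cos t,r\sin t)\|=r(1+\alpha w(t))$ for $r\geq0$, where $w(t)=\sum_{n\ge1}32^{-n}\cos(4^nt)$ and $\alpha>0$ is small. The unit circle is $C^2$ and has positive curvature. But $w''$ is nowhere differentiable (see Hardy [17]), so it is Lipschitz on no interval, and $J$ is nowhere regular.

**Remark 3.5.** The obstruction concerns the definition of (1.2). One can replace $Tz_n$ by $T\Pi_Cz_n$, projecting after the dual average as Matsushita and Takahashi [3] do. Since $\phi(p,\Pi_Cz)\le\phi(p,z)$ for $p\in C$, the estimates (3.2) and (3.16) of [1] are unaffected. Corollary 3.2 shows that, in a space not isomorphic to a Hilbert space, some such correction is needed for a dense open set of positions of every convex body.

Finally, we consider domains that are admissible for every choice of origin.

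**Theorem 3.6.** *Let $E$ be a uniformly convex and uniformly smooth real Banach space, and let $C\subset E$ be a convex body. Then $\mathcal A(C)=E$ if and only if the norm of $E$ comes from an inner product.*

*Proof.* In a Hilbert space $J$ is linear, so $\mathcal A(C)=E$.

Conversely, let $\mathcal A(C)=E$. We may assume that $0\in\operatorname{int}C$. Let $\theta$ be the Minkowski functional of $C$. By Lemma 2.3(2), $\theta$ is differentiable on a dense set $\Omega\subset E\setminus\{0\}$. Fix $x\in\Omega$, and put $z=x/\theta(x)$ and $\eta=\theta'(x)=\theta'(z)\ne0$.

For $b\in E$, the admissible sets $b+n(C-z)$ increase with $n$. The closure of their union is the half-space $\{y:\langle y-b,\eta\rangle\le0\}$, which is therefore admissible. Since $J$ is odd, the opposite half-spaces are admissible too. So every level set of $\eta$ is admissible.

Put $\ell(f)=\langle J_*f,\eta\rangle$. This function is continuous and commutes with real scalars, and $\{\ell=1\}$ is convex. If $\ell(f)\ell(g)>0$, then $(f+g)/(\ell(f)+\ell(g))$ is a convex combination of $f/\ell(f)$ and $g/\ell(g)$. Hence $\ell(f+g)=\ell(f)+\ell(g)$ in this case.

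If $f_1+f_2+f_3=0$ and no $\ell(f_i)$ vanishes, then two of these numbers have the same sign, and so $\sum\ell(f_i)=0$. The zero set $J(\ker\eta)$ of $\ell$ is closed and nowhere dense, so such triples are dense among all triples with sum zero. By continuity, $\ell$ is additive.

The functionals $\theta'(x)$, $x\in\Omega$, separate the points of $E$. Indeed, if all of them vanish at $v$, then $\theta(x-v)\ge\theta(x)$ for $x\in\Omega$. Letting $x\to v$ gives $\theta(v)=0$, and so $v=0$ because $C$ is bounded.

It follows that $J_*$ is additive, and hence so is $J$. Thus $\|x\|^2=\langle x,Jx\rangle$ satisfies the parallelogram law. □
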